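# Prediction Mistakes Without a Culprit: The Limits of Testing Decision Makers One at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Rambachan (2024) bounds the share of randomly assigned decision makers who make prediction mistakes by testing each one and counting rejections. Each test may fill in the missing outcomes differently. How much higher is the bound when the same missing outcomes must explain everyone? I study this question with population data, binary choices and linear utility. The count cannot be improved in screening decisions with a common worst outcome, or in treatment decisions with a binary outcome. With a third outcome level and at least nine decision makers, treatment decisions allow any pattern: every nonempty family of groups closed under subsets is, on an open set of data, the family of groups that can be simultaneously accurate. Everyone can pass although all but one must be mistaken. In screening decisions with $r$ mutually exclusive bad outcomes and unknown utility weights, deciding whether everyone can be accurate takes polynomial time for $r=1$, is NP-complete for $r=2$, and is complete for the existential theory of the reals for $r\ge3$.

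## 1 Introduction

Judges, doctors and loan officers often draw their cases from a common pool. Their choices can reveal that some of them mispredict outcomes, even when their preferences and private information are unknown. How many must be mistaken? And if the data prove that many are, must the data also say who?

Rambachan (2024) characterizes when one decision maker's choices maximize expected utility at accurate beliefs. Applying this test to each judge, he estimates that at least 20% of the New York City judges he studies make systematic prediction mistakes. A judge passes if some value of the missing outcomes justifies her choices. But randomly assigned judges face one distribution of outcomes, and the values that justify two judges may be incompatible. The sharp bound on the share of mistaken judges therefore comes from a joint test. I call all decision makers judges, and I establish three results about that test.

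First, I bound its advantage in screening decisions. If all admissible utility functions agree on a worst outcome, as in his pretrial model, it has none. With $r$ candidates for the worst outcome and utilities that do not vary with characteristics, at least a fraction $1/r$ of the judges who pass can be accurate together. This fraction is best possible.

Second, I prove a dichotomy for his linear model of binary treatments with a scalar outcome. If the outcome is binary, counting rejections is sharp. If it has three or more levels and there are $N\ge9$ judges, the groups that can be accurate together can form any nonempty family closed under subsets. The count may be zero when the sharp bound is $N-1$. Testing groups of any fixed size does not close the gap.

Third, I show that his simple misranking inequalities have no joint analogue in screening decisions with competing risks and unknown utility weights. With two risks the joint test is NP-complete. With three it is as hard as solving polynomial systems over the reals, and a sharp system of polynomial inequalities needs degree exponential in $N$.

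The negative results are constructions. They show what the assumptions permit, and make no claim about a particular data set.

The closest work is Rambachan (2024), whose single-judge characterization builds on Caplin and Martin (2015) and is my starting point. His Proposition 3.2 observes that accurate judges share beliefs, but his tests treat judges separately. (Numbering refers to his October 2022 version.) Arnold, Dobbie and Hull (2022) and Chan, Gentzkow and Yu (2022) analyze decision makers jointly using parametric models. Kline and Walters (2021) also separate counting offenders from naming them. Their difficulty comes from having few observations per employer, whereas the one here persists with unlimited data.

I also use ideas from the study of instruments (Balke and Pearl, 1997; Kitagawa, 2021). Richardson and Robins (2014) show that the two potential outcome means vary independently over their identified set when treatment and outcome are binary. Song et al. (2024) characterize the categorical model and show that the marginals need not vary independently there. My construction needs such dependence to be generated by judges who are themselves rationalizable.

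Finally, hardness is known for other revealed preference problems, including collective consumption (Talla Nobibon and Spieksma, 2010) and Euclidean preferences (Peters, 2017). Encoding arithmetic by points and lines is the classical device behind Mnëv (1988).

## 2 Expected utility maximization at common accurate beliefs

### 2.1 Setting and observable data

A case is assigned to a judge $Z\in\mathcal Z$, where $|\mathcal Z|=N$, who chooses $C\in\{0,1\}$. Its characteristics $X=(X_0,X_1)$ take finitely many values, called *cells*, each with positive probability. Only $X_0$ may enter utility, and it takes $g$ values. Outcomes lie in a finite set $\mathcal Y$.

In a *screening decision*, the latent outcome $Y^*\in\mathcal Y\subset[0,1]^K$ is seen only if $C=1$. The data are
$$a_z(y\mid x)=P(C=1,Y^*=y\mid X=x,Z=z).$$
In a *treatment decision*, the latent outcome is a pair of scalars $(Y(0),Y(1))\in\mathcal Y^2$. The data are
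$$q_z(c,y\mid x)=P(C=c,Y(c)=y\mid X=x,Z=z).$$

**Definition 1.** A *completion* is a joint distribution of $X$, $Z$, $C$ and the latent outcome that matches the data, and under which $Z$ is independent of the pair formed by $X$ and the latent outcome.

This is Rambachan's Assumption 2, applied also to treatments. No monotonicity is imposed. A completion supplies in each cell one law of the latent outcome that is *compatible* with every judge, meaning that some randomized choice rule generates her data from it. I consider data that have a completion.

### 2.2 Behavioral model

A judge is *accurate* under a completion if her choices maximize expected utility, at the beliefs it implies, for some admissible utility function and some private information. Let $D$ be the realized utility of choice 0 minus that of choice 1. By Theorem C.1 of Rambachan (2024), judge $z$ is accurate if and only if some admissible utility function satisfies
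$$E[DC\mid x,z]\le0\le E[D(1-C)\mid x,z]\quad\text{for all }x.\tag{1}$$
All utility parameters below may depend on $z$ and $x_0$.

In screening decisions, $D=w\cdot Y^*-\tau$. Here $\tau\in[0,1]$, and $w$ lies in a given subset $\mathcal W$ of the probability simplex $\Delta_K$. Rambachan's Definition 4 normalizes the costs of each outcome separately, which amounts to equal weights. Normalizing only their total gives *unknown weights*, $\mathcal W=\Delta_K$.

**Example (Competing Risks).** A loan may end in default or in prepayment. A new hire may quit or be dismissed. The *competing risks model* has $\mathcal Y=\{0,e_1,\dots,e_r\}$, where the $e_j$ are the unit vectors of $\mathbb R^r$, and unknown weights. ▲

In treatment decisions, utility is $Y(c)-tc$ with cost $t\ge0$, as in his Appendix C.2. Let $m_c(x)=E[Y(c)\mid x]$. Let $\pi_z(x)$ be the judge's treatment rate and $\bar y_z(x)$ her mean observed outcome. Then (1) becomes
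$$m_0(x)\le\bar y_z(x)-t\pi_z(x),\qquad m_1(x)\le\bar y_z(x)+t(1-\pi_z(x)).\tag{2}$$

### 2.3 Bounds on the share of mistaken judges

**Definition 2.** A group $S\subseteq\mathcal Z$ is *rationalizable* if all its members are accurate under one completion. Let $\mathcal R$ be the family of such groups. Judge $z$ *passes* if $\{z\}\in\mathcal R$. Define
$$\lambda^{\rm ind}=1-\frac{\#\{z:z\text{ passes}\}}N,\qquad\lambda^{\rm joint}=1-\max_{S\in\mathcal R}\frac{|S|}N.$$

The individual test already uses every judge's data to restrict the missing outcomes. Thus $\lambda^{\rm ind}$ is the share of judges who can be named as mistaken, and $\lambda^{\rm joint}\ge\lambda^{\rm ind}$ is the sharp lower bound on the share who are mistaken.

## 3 When is testing one judge at a time sharp?

### 3.1 Screening decisions

Let $r$ be the smallest size of a subset of $\mathcal Y$ that contains a maximizer of $w\cdot y$ for every $w\in\mathcal W$. In the competing risks model this is the number of risks.

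**Theorem 3.1.** *In any screening decision,*
$$1-\lambda^{\rm joint}\ge r^{-g}\,(1-\lambda^{\rm ind}).$$
*The factor is best possible. In the competing risks model, for all $r\ge2$ and $g,n\ge1$, there are data on $nr^g+1$ judges in which everyone passes and the largest rationalizable group has $n+1$ members.*

**Corollary 3.1.** *If the weights are known, or if $\mathcal Y=\{0,1\}^K$, then $r=1$ and $\lambda^{\rm joint}=\lambda^{\rm ind}$.*

A judge is easiest to justify when all unexplained cases have the outcome she fears most. If everyone fears the same outcome, one completion serves all who pass. In Rambachan's screening model, therefore, population data support no better bound than the count.

### 3.2 Treatment decisions

By (2), every judge is easier to justify when both means are low. This suggests that a single completion should again suffice. It is guaranteed to do so only for binary outcomes.

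**Theorem 3.2.** *Consider a treatment decision.*

*(i) If $|\mathcal Y|=2$, then $\lambda^{\rm joint}=\lambda^{\rm ind}$.*

*(ii) Let $|\mathcal Y|\ge3$ and $N\ge9$. Let $\mathcal F$ be any nonempty family of subsets of $\mathcal Z$ that is closed under taking subsets. For some finite set of characteristics, $\mathcal R=\mathcal F$ on a nonempty open set of data.*

*(iii) If $\mathcal F$ in (ii) is the family of independent sets of a graph with edge set $E$, then $g=1$ and $N+|E|$ cells suffice.*

Part (ii) uses one value of $X_0$ for each minimal group outside $\mathcal F$.

The main step builds a cell in which seven judges jointly reveal a lower bound on $m_0+m_1$, while $m_1-m_0$ remains ambiguous at that bound. A judge who does no better than a coin toss there can be accurate only if $m_1-m_0$ equals her cost. Two such judges with different costs can each be right, but they cannot both be right.

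**Corollary 3.2.** *Consider treatment decisions with $|\mathcal Y|\ge3$ and $N\ge9$.*

*(i) There are data with $g=1$, $\lambda^{\rm ind}=0$ and $\lambda^{\rm joint}=1-1/N$.*

*(ii) For each $1\le k<N$, there are data in which every group of $k$ judges is rationalizable and $\lambda^{\rm joint}=1-k/N$.*

*(iii) For fixed rational $\mathcal Y$ and $\gamma\in(0,1)$, approximating $1-\lambda^{\rm joint}$ within a factor $N^{1-\gamma}$ is NP-hard, even when $g=1$.*

## 4 Can misrankings characterize the joint test?

Once denominators are cleared, each inequality in Rambachan's Proposition 3.3 is quadratic in the data and involves at most two judges and two cells. I now ask whether a similarly simple system can decide whether all judges are accurate.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of a system of polynomial equations and inequalities. It contains NP.

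**Theorem 4.1.** *Fix $r$ in the competing risks model. Given rational data, whether one judge passes is decidable in polynomial time. Whether $\mathcal Z$ is rationalizable is*

*(i) decidable in polynomial time if $r=1$;*

*(ii) NP-complete if $r=2$;*

*(iii) $\exists\mathbb R$-complete if $r\ge3$.*

*The hardness statements hold with $g=1$.*

Unless NP equals coNP, two risks thus rule out any characterization in which every violation has a short, efficiently checkable witness. With three risks there are also unconditional obstacles.

**Theorem 4.2.** *Fix $r\ge3$ and $g=1$ in the competing risks model.*

*(i) Let $A\subseteq[0,1]^d$ be defined by finitely many weak polynomial inequalities with rational coefficients. There are rational data for which, if all judges are assumed accurate, the identified set of $(w_{z,1}-w_{z,r})_{z=1}^d$ is $A/(2r(r+1))$.*

*(ii) For every $n\ge1$, there is a design with $8n+13$ judges and $O(n)$ cells with the following property. Any finite Boolean combination of polynomial inequalities in the data that characterizes $\mathcal Z\in\mathcal R$ contains a polynomial of degree at least $2^n$.*

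Rambachan's Corollary 3.1 identifies each judge's threshold up to an interval. Here the identified set can have any finite number of components. Rational data can also point identify an irrational utility weight: take $A=\{v\in[0,1]:2v^2=1\}$.

Both theorems exploit the products of unknown weights and unknown outcome shares in (1). With two risks these products can be linearized once we know which risk each judge fears more. With three they can carry out multiplication.

## 5 Conclusion

Counting individual rejections is sharp in Rambachan's screening model because one completion is most favorable to every judge. A third outcome level in treatment decisions, or a second competing risk with unknown weights, can remove that completion. The data may then establish widespread mistakes without implicating any individual. How large this gap is in practice, and how to conduct inference on $\lambda^{\rm joint}$, are questions I leave open.

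## A Omitted proofs

A group is rationalizable if and only if it is rationalizable at each $x_0$ separately. Duplicating a cell changes nothing, so the constructions may use different numbers of cells at different $x_0$.

### A.1 Section 3: screening decisions

Define $\bar a(y\mid x)=\max_z a_z(y\mid x)$ and $\rho(x)=1-\sum_y\bar a(y\mid x)$. A law is compatible with judge $z$ exactly when it dominates $a_z(\cdot\mid x)$. Completions therefore have outcome laws $\bar a(\cdot\mid x)+\rho(x)s_x$, where the *residual* $s_x$ is any distribution on $\mathcal Y$. Condition (1) reads
$$\sum_y a_z(y\mid x)D(y)\le0\le\sum_y\big[\bar a(y\mid x)-a_z(y\mid x)+\rho(x)s_x(y)\big]D(y).\tag{3}$$

In the competing risks model, $D(0)\le D(e_1)$ for every judge. Moving residual mass from $0$ to $e_1$ preserves (3). I therefore take $s_x\in\Delta_r$, supported on the bad outcomes.

A *program* has unknowns $\theta_i\in\Delta_r$, one for each judge $i\in I$, and finitely many unknowns $s_x\in\Delta_r$. Judge $i$ owns finitely many constraints $b\cdot\theta_i\ge0$. For each $x$, she also owns at most one constraint $(s_x+b)\cdot\theta_i\ge0$. Each constraint has its own arbitrary vector $b\in\mathbb R^r$.

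**Lemma A.1.** *For every program there are competing risks data, with $g=1$ and judges $I\cup\{0\}$, with the following property. A group $S\subseteq I$ is rationalizable at parameters $(w_i,\tau_i)_{i\in S}$ if and only if $\tau_i=1/(r+1)$ and the vectors $\theta_i=(r+1)w_i-\mathbf 1$ lie in $\Delta_r$ and satisfy the constraints owned by $S$ for some $(s_x)$. Judge 0 can be added to any rationalizable group.*

*The construction takes polynomial time for rational programs. For vectors $b$ in a fixed bounded set, the data are affine in those vectors.*

*Proof.* Create one cell with uniformly distributed outcomes. In it, judge 0 always chooses $C=1$ and all others toss a fair coin. For $i\in I$, (3) is equivalent to $\sum_yD(y)=0$, that is, to $\tau_i=1/(r+1)$. Then $\sum_j\theta_{ij}=1$, and up to a positive factor $D(0)=-1$ and $D(e_j)=\theta_{ij}$.

Add the constraints $\theta_{ij}\ge0$ to the program. Fix an integer $B\ge1$ bounding all $|b_j|$. Create a cell with $\kappa=1$ for each unknown $s_x$, and a cell with $\kappa=0$ for each constraint $b\cdot\theta_i\ge0$. A judge who owns no constraint in a cell is given $b=0$ there. Before division by $3B+2Br+\kappa$, the data in a cell are
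$$a_0(0)=3B,\quad a_0(e_j)=2B,\qquad a_i(0)=2B,\quad a_i(e_j)=B-b_j.$$

Thus $\bar a=a_0$, and the residual mass is $\kappa$. For judge $i$, the right side of (3) is a positive multiple of
$$-B+\sum_j(B+b_j)\theta_{ij}+\kappa s_x\cdot\theta_i=(\kappa s_x+b)\cdot\theta_i.$$
This gives exactly her constraint, which is vacuous on $\Delta_r$ when $b=0$. The left side is a positive multiple of $-B-b\cdot\theta_i$, which is nonpositive on $\Delta_r$.

Finally, give judge 0 the parameters $w=\mathbf 1/r$ and $\tau=1/r$. Then $D(0)<0$ and $D(e_j)=0$, so she satisfies (3) for all $s_x\in\Delta_r$. □

#### Proof of Theorem 3.1

Fix a set of $r$ outcomes as in the definition of $r$. For each judge who passes, fix parameters at which she does. At each $x_0$, select from the set an outcome that maximizes her $D$. She still satisfies (3) when all residual mass is placed on her selections. There are $r^g$ possible lists of selections, and judges with the same list are accurate under the same completion. This proves the bound.

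For tightness, label $n$ judges with each map $\phi:\mathcal X_0\to\{1,\dots,r\}$. At each $x_0$, apply Lemma A.1 to the following program with a single unknown $s$. A judge labeled $\phi$ must satisfy $\theta=e_{\phi(x_0)}$ and $(s-\frac23\mathbf 1)\cdot\theta\ge0$. She therefore requires $s_{\phi(x_0)}\ge2/3$. A group is rationalizable exactly when its members other than judge 0 share a label. □

### A.2 Section 3: treatment decisions

Fix a cell and call a pair $(y_0,y_1)$ a *type*. Draw it as an edge between the two observations it can produce, $(0,y_0)$ and $(1,y_1)$. A choice rule divides the mass of each edge between its endpoints. By the supply–demand theorem, a law $p$ is compatible with data $q$ exactly when
$$p(A\times B)\le q(0,A)+q(1,B)\quad\text{for all }A,B\subseteq\mathcal Y.\tag{4}$$

I will use a *rerouting* argument. Suppose a set of vertices is connected by edges that send positive mass to both endpoints. Then any sufficiently small change in its vertex totals that sums to zero can be achieved by shifting mass along a spanning tree, without changing $p$.

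#### Proof of Theorem 3.2(i)

For binary outcomes, the set of pairs $(m_0,m_1)$ compatible with all judges is a product of closed intervals (Richardson and Robins, 2014).

To verify this, express $p$ through $m_0$, $m_1$ and $p(1,1)$. Eliminate $p(1,1)$ from (4) and $p\ge0$. The only resulting inequalities that involve both means are
$$P(Y(0)=y)+P(Y(1)=y')-1\le q_z(0,y)+q_z(1,y').$$
Each is the sum of the one-variable inequalities (4) for $\{y\}\times\mathcal Y$ and $\mathcal Y\times\{y'\}$.

One completion therefore minimizes both means in every cell. By (2), every judge who passes is accurate under it. □

Now let $|\mathcal Y|\ge3$. Rescale so that $\min\mathcal Y=0$ and $\max\mathcal Y=1$, and fix $h\in\mathcal Y\cap(0,1)$. Let $p^*$ be uniform on the eight types in $\{0,h,1\}^2$ other than $(h,h)$. Its two means have a common value $m$.

**Lemma A.2.** *There are data $q^1,\dots,q^7$ for one cell, a number $\epsilon\in(0,1)$, and laws $p_a$ for $a\in[0,\epsilon]$ such that:*

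*(a) Every law compatible with $q^1,\dots,q^7$ has $m_0+m_1\ge2m$.*

*(b) The law $p_a$ has means $(m-a/2,\,m+a/2)$. It is compatible with each $q^j$, and with the data $q^\circ$ generated by a fair coin under $p^*$.*

*(c) Under $p_a$, each $q^j$ satisfies (2) for every $t\in[0,\epsilon]$.*

*Proof.* For a rectangle $R=A\times B$, call the observations in $(\{0\}\times A)\cup(\{1\}\times B)$ *inside*, and the others in $\{0,1\}\times\{0,h,1\}$ *outside*. Define a choice rule as follows.

- A type with one endpoint on each side is sent outside.
- Every other type is *free*. It receives its better treatment with probability $1-\eta$, for a small rational $\eta>0$, with ties split evenly.

Let $q^j$ be the data that this rule generates under $p^*$ for the rectangle $R_j$ below. Types are written $y_0y_1$.

| $j$ | $R_j$ | Free, inside | Free, outside | Forced to the worse treatment |
|---|---|---|---|---|
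| 1 | $\{0,h\}\times\{0,h\}$ | 00, 0h, h0 | 11 | none |
| 2 | $\{h\}\times\{0,1\}$ | h0, h1 | 0h, 1h | 01 |
| 3 | $\{0,1\}\times\{h\}$ | 0h, 1h | h0, h1 | 10 |
| 4 | $\{0\}\times\{1\}$ | 01 | h0, 10, 1h | h1 |
| 5 | $\{1\}\times\{0\}$ | 10 | 0h, 01, h1 | 1h |
| 6 | $\{0\}\times\{0\}$ | 00 | h1, 11, 1h | none |
| 7 | $\{h\}\times\{h\}$ | none | 00, 01, 10, 11 | 0h, h0 |

(a) Under rule $j$, the observation is inside exactly when the type is in $R_j$. By (4), every compatible law $p$ has $p(R_j)\le p^*(R_j)$ for all $j$.

Replace potential outcomes outside $\{0,h,1\}$ by $0$. Such values are never observed, so this preserves compatibility, and it weakly lowers both means. On $\{0,h,1\}^2$, checking the nine types gives
$$y_0+y_1\ge2-1_{R_1}-(1-h)(1_{R_2}+1_{R_3})-1_{R_4}-1_{R_5}-1_{R_6}-1_{R_7},$$
with equality except at $(h,h)$. The right side has expectation $2m$ under $p^*$, and hence at least $2m$ under $p$.

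(b) Let $\delta$ put mass $+1$ on each of $(0,h)$ and $(h,1)$, and mass $-1$ on each of $(h,0)$ and $(1,h)$. For small $a$, the law $p_a=p^*+a\delta/2$ has the stated means.

We have $\delta(R_j)=0$ for every $j$. Applying rule $j$ to $p_a$ therefore changes the data by $O(a)$, with zero total change on each side. The table shows that the free types connect each side. The one exception is the inside for $j=7$, which receives no mass. For small $a$, rerouting restores $q^j$. Under a fair coin, all eight edges send mass both ways and they connect the six observations, so rerouting also restores $q^\circ$.

(c) Let $\bar y^j$ be the mean outcome in $q^j$. As $\eta\to0$,
$$\bar y^j-m\to\tfrac1{16}\sum\pm|y_1-y_0|.$$
The sum is over the eight types, with a minus sign for those in the last column. The gaps $|y_1-y_0|$ total $4$. Those in the last column total $0$, $1$, $1-h$ or $2h$, each less than $2$.

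We can thus fix $\eta$ so that $\bar y^j>m$ for all $j$. Then choose $\epsilon\le\min_j(\bar y^j-m)$ small enough for (b). Both inequalities in (2) follow. □

#### Proof of Theorem 3.2(ii) and (iii)

Suppose a judge has $\pi=1/2$ in a cell where $m_0+m_1\ge2\bar y$. Adding the inequalities in (2) shows that she satisfies them exactly when
$$m_0+m_1=2\bar y\quad\text{and}\quad t=m_1-m_0.\tag{5}$$
I use two kinds of cell.

*A cell that pins $z$ to $a\in[0,\epsilon]$.* Generate data from type $(0,1)$ with probability $(1+a)/2$ and type $(1,0)$ otherwise. Judge $z$ tosses a fair coin, and everyone else picks the better treatment. Their data force $m_1\ge(1+a)/2$ and $m_0\ge(1-a)/2$. By (5), accuracy of $z$ requires $t_z=a$. Under the generating law, $z$ satisfies (2) at that cost, and all others satisfy it at every cost in $[0,\epsilon]$.

*A cell that links $z$ and $z'$.* Give these two judges the data $q^\circ$. Give the remaining $N-2\ge7$ judges the data $q^1,\dots,q^7$, using each at least once. By Lemma A.2(a) and (5), accuracy of both requires $t_z=t_{z'}$. Under $p_a$, either of the two satisfies (2) at cost $a$, and all others satisfy it at every cost in $[0,\epsilon]$.

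*Graphs.* Pin the judges to distinct costs $a_z\in[0,\epsilon]$, and link the endpoints of every edge. A group that contains an edge is not rationalizable. If $S$ is independent, each link has at most one endpoint $z$ in $S$. Use $p_{a_z}$ there, or $p_0$ if there is none. This rationalizes $S$.

*General families.* If $\mathcal F$ contains every group, use the graph without edges. Otherwise create a value of $X_0$ for each minimal nonmember $\{z_1,\dots,z_k\}$. At that value, pin $z_1$ to $0$, pin $z_k$ to $\epsilon$, and link $z_i$ to $z_{i+1}$ for each $i<k$.

These $k$ judges cannot all be accurate. If any $z_j$ is omitted, give cost $\epsilon$ to the $z_i$ with $i>j$ and cost $0$ to everyone else. Use $p_0$ in link $i$ for $i<j$, and $p_\epsilon$ for $i\ge j$. Every judge other than $z_j$ then satisfies (2) at this value of $X_0$. So a group is rationalizable exactly when it contains no minimal nonmember, and $\mathcal R=\mathcal F$.

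*Openness.* Let $q$ be the data from either construction. A cost above $1$ that satisfies (2) can be replaced by $1$, so costs and completions range over compact sets. The data at which a given group is rationalizable thus form a closed set. Hence nonmembers of $\mathcal F$ remain nonrationalizable near $q$.

Let $q^+$ be generated from the uniform law on $\mathcal Y^2$ by picking the better treatment with probability $2/3$, with ties split evenly. Its mean outcome exceeds the two equal potential outcome means. By rerouting, all data in a small open neighborhood $O$ of $q^+$ are compatible with the uniform law. If $\epsilon$ was chosen small enough, they also satisfy (2) for every $t\in[0,\epsilon]$.

For fixed $\zeta\in(0,1)$, consider the data $(1-\zeta)q+\zeta q'$, where $q'_z(\cdot\mid x)\in O$ for all $z$ and $x$. They form an open set. Every rationalization above used costs in $[0,\epsilon]$, and (2) is preserved by mixing at a fixed cost. Members of $\mathcal F$ therefore remain rationalizable. For small $\zeta$, nonmembers remain nonrationalizable. □

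#### Proof of Corollary 3.2

For (i), use the complete graph. For (ii), use the family of groups with at most $k$ members.

For (iii), the graph construction with rational $a_z$ takes polynomial time, and $N(1-\lambda^{\rm joint})$ is the independence number of the graph. Approximating that number within $N^{1-\gamma}$ is NP-hard (Zuckerman, 2007). □

### A.3 Section 4: the joint test

Reparametrize a program by
$$\theta_j-\theta_r=\frac{\xi_j}{2r},\qquad s_j=\frac1r+\frac{\sigma_j}{r^2}\qquad(j<r).$$
All $\xi,\sigma\in[-1,1]^{r-1}$ give points of $\Delta_r$, and $s\cdot\theta=1/r+\sigma\cdot\xi/(2r^3)$.

Since $\sum_j\theta_j=1$, affine functions of $\xi$ are linear functions of $\theta$. By Lemma A.1, we may therefore confine each judge's $\xi$ to a point or a segment in the cube. In each cell, she may impose one inequality $\sigma\cdot\xi\ge\ell(\xi)$, for any affine $\ell$. When $r>3$, set $\xi_j=0$ for $j\ge3$ and ignore those coordinates.

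**Ports.** I represent a variable $v\in[0,1]$ by four pairs of judges, called *ports*, with normal vectors
$$\nu_1=(1,0),\qquad\nu_2=(0,1),\qquad\nu_3=(1,1),\qquad\nu_4=(-v,1).$$
Each port has a plus judge and a minus judge, and each judge initially has her own value of $v\in[0,1]$. In ports 1–3, confine her to the segment $\xi=\pm\nu/(1+v)$. In port 4, confine her to the segment $\xi=\pm(-v,1)$.

In any cell and for any constants $\alpha,\beta$, the plus judge can impose $\nu\cdot\sigma\ge\alpha v+\beta$. The minus judge can impose the reverse inequality. This is immediate for port 4. For ports 1–3, divide by $1+v$ and note that
$$\frac{\alpha v+\beta}{1+v}=\alpha+\frac{\beta-\alpha}{1+v}$$
is affine in $\xi$ on the segment.

Four cells force the eight values to agree. Add four judges with fixed $\xi=(\pm1,0)$ and $(0,\pm1)$, shared by all variables.

- In the first cell, the fixed judges impose $\sigma_1=0$. The plus judges of ports 2–4 impose $\nu\cdot\sigma\ge v$, and their minus judges impose $\nu\cdot\sigma\le v$. Here $\nu\cdot\sigma=\sigma_2$, so every plus value is at most every minus value.
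- The second cell is the same with $-v$ in place of $v$ on the right sides. It gives the opposite inequalities.
- Two more cells, with $\sigma_2=0$, do the same for ports 1 and 3.

Any common value in $[0,1]$ satisfies these four cells. Each port can now impose the equation $\nu\cdot\sigma=\alpha v+\beta$ in any further cell.

When $r=2$, $\sigma$ is a scalar and I use only port 1, with $\nu=1$. Two cells equate its two values in the same way.

**Lemma A.3.** *Let $r\ge3$. Consider a system on variables in $[0,1]$ made of equations $v_k=v_iv_j$ and affine weak inequalities in at most three variables. A program with eight judges per variable and four further judges has, as its feasible values, exactly the solutions of the system.*

*Proof.* Use one new cell for each constraint.

For $v_k=v_iv_j$, port 1 of $v_j$ imposes $\sigma_1=v_j$. Port 2 of $v_k$ imposes $\sigma_2=v_k$. Port 4 of $v_i$ imposes $\sigma_2-v_i\sigma_1=0$.

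Scale an affine inequality to read $\alpha_1v_i+\alpha_2v_j\ge\alpha_3v_k+\beta$, with $|\alpha_1|,|\alpha_2|\le1$. Port 1 of $v_i$ imposes $\sigma_1=\alpha_1v_i$, and port 2 of $v_j$ imposes $\sigma_2=\alpha_2v_j$. The plus judge of port 3 of $v_k$ imposes $\sigma_1+\sigma_2\ge\alpha_3v_k+\beta$.

In both cases the required $\sigma$ lies in the cube. No judge is used twice in one cell, even if variables repeat. □

#### Proof of Theorem 4.2

(i) Write each defining inequality of $A$ as $f^+\ge f^-$. Here both polynomials have nonnegative coefficients, scaled to sum to at most one. Introduce variables for the monomials, one multiplication at a time, and for the partial sums of $f^+$ and $f^-$. All these variables lie in $[0,1]$. The resulting system has the form in Lemma A.3, and its solutions project onto $A$.

Apply Lemmas A.3 and A.1. For $z\le d$, let judge $z$ be the minus judge in port 4 of $v_z$. She has $\xi_1=v_z$, so
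$$w_{z,1}-w_{z,r}=\frac{\theta_{z,1}-\theta_{z,r}}{r+1}=\frac{v_z}{2r(r+1)}.$$

(ii) For $(u,u')\in(0,1)^2$, encode the system
$$v_0=u,\qquad v_{j+1}=v_j^2\ \ (0\le j<n),\qquad v_n\ge u'.$$
This takes $8(n+1)+4+1$ judges and $O(n)$ cells. The data are affine in $(u,u')$, and $\mathcal Z$ is rationalizable exactly when $u'\le u^{2^n}$.

Restrict the polynomials of any characterization to this family of data. This does not raise their degrees. Discard those that vanish identically. Every point of the curve $u'=u^{2^n}$ is a boundary point of the rationalizable set, so some remaining polynomial vanishes there. One of them, $f$, vanishes at infinitely many such points. Hence $f(u,u^{2^n})\equiv0$, so $u'-u^{2^n}$ divides $f$, and $\deg f\ge2^n$. □

#### Proof of Theorem 4.1

By the proof of Theorem 3.1, a judge passes at $x_0$ exactly when (3) is feasible with all residuals placed on one of the $r$ bad outcomes. These are $r$ linear programs in $(w,\tau)$. Together with Theorem 3.1, this proves the first claim and (i).

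*(ii) Membership.* Write the residual as $(s_x,1-s_x)$ with $s_x\in[0,1]$. Since (3) is homogeneous, the parameters may range over $w\ge0$, $w\ne0$ and $0\le\tau\le w_1+w_2$.

For each judge and each $x_0$, guess the sign $\chi\in\{-1,0,1\}$ of $w_1-w_2$. Normalize $w_1-w_2=\chi$ if $\chi\ne0$, and $w=(1,1)$ otherwise. The residual term in (3) becomes $\rho(x)(w_2+\chi s_x-\tau)$. What remains is a linear program, so the problem is in NP.

*(ii) Hardness.* Call a judge whose $\xi$ ranges over $[-1,1]$ a *switch*. For any variable $v$ and rational $\alpha,\beta,\gamma$, one cell imposes $(\alpha v+\beta)\xi\ge\gamma$. To do so, port 1 sets $\sigma=c(\alpha v+\beta)$ and the switch requires $\sigma\xi\ge c\gamma$, where $c>0$ keeps $|\sigma|\le1$. By rescaling, a variable may also range over $[0,2]$.

Take an instance of 3-SAT. Represent each Boolean variable by some $v\in[0,1]$, and its literals by $v$ and $1-v$. For a clause with literals $L_0,L_1,L_2$, add a variable $u\in[0,2]$ and five switches subject to
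$$(2u-1)\xi\ge1,\qquad(2u-3)\xi'\ge1,$$
$$(3(u-i)+1)\,\xi^{(i)}\ge1,\qquad(L_i-2)\,\xi^{(i)}\ge-1\qquad(i=0,1,2).$$

The first line is feasible exactly when $u\in\{0,1,2\}$. If $u=i$, the $i$th pair is feasible exactly when $\xi^{(i)}=1$ and $L_i=1$. If $u\ne i$, then $\xi^{(i)}=1/(3(u-i)+1)$ has absolute value at most $1/2$ and satisfies the pair for every $L_i\in[0,1]$.

The program is thus feasible exactly when some assignment gives every clause a literal equal to $1$. Fractional variables can be rounded arbitrarily, so this holds exactly when the formula is satisfiable. Lemma A.1 completes the reduction.

*(iii)* Condition (3) is a polynomial system of polynomial size in the utility parameters and residuals. The problem is therefore in $\exists\mathbb R$.

Abrahamsen, Adamaszek and Miltzow (2022) prove that the following problem is $\exists\mathbb R$-complete: decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$. Substitute $x=(1+3v)/2$ for each variable. Each equation becomes two polynomial inequalities of bounded size on the unit cube. The construction in Theorem 4.2(i) then gives, in polynomial time, data in which $\mathcal Z$ is rationalizable exactly when the system has a solution. □
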